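# Convergence of Quasimetric Critics with Dense Rewards and On-Policy Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric critics in goal-conditioned reinforcement learning (GCRL) are motivated by the triangle inequality of the optimal value function. They are trained, however, on on-policy targets that can violate this inequality. We ask whether enforcing it at every update can prevent learning, and answer this for finite stochastic tasks and least-squares fits over all critics that obey the inequality. With sparse rewards and a greedy actor, the critic converges to the optimum at the rate of value iteration, from any start and under any replay distributions of full support. With potential-shaped rewards, convergence to a representable optimum persists if the potential is consistent, but can fail if it is only admissible. If the actor is updated once every $m$ fits, this guarantee holds if and only if the discount satisfies $\gamma+\gamma^2+\dots+\gamma^m\le1$. Finally, fitting exact on-policy values can trap the learner at a policy that never reaches its goal.

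## 1 Introduction

In GCRL, one critic estimates the cost of reaching many goals. Under sparse rewards the optimal costs obey the triangle inequality. This has motivated architectures that obey it by construction, such as the metric residual network (MRN) (Pitis et al., 2020; Wang & Isola, 2022; Liu et al., 2023).

Being able to represent the optimum does not imply being able to learn it. Wang et al. (2023) caution that temporal-difference learning and policy iteration depend on intermediate results that are not quasimetrics. Valieva and Banerjee (2024) respond by identifying *progressive* policies, whose on-policy values are quasimetrics. They also propose training such critics with dense rewards derived from admissible potentials.

Both sides of this discussion concern which value functions satisfy the triangle inequality. We ask about the training loop itself: *when the targets violate the inequality and the critic is forced to satisfy it, where does learning end up?* The answer depends on the two ingredients studied by Valieva and Banerjee, the potential and the on-policy targets.

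- **Sparse rewards.** With a greedy actor, the error is $O(\gamma^k)$ after $k$ fits, with no progress assumption and no dependence on the replay distributions. Projected online Q-learning converges almost surely (Propositions 1 and 2).
- **Dense rewards.** A consistent potential gives global convergence whenever the optimum is representable. An arbitrarily small inconsistency can destroy it, even for an admissible potential (Propositions 3 and 5).
- **On-policy targets.** With $m$ fits per actor update, the guarantee holds exactly when $\gamma+\dots+\gamma^m\le1$. For $\gamma\ge0.98$, every $m\ge2$ can fail even with sparse rewards (Propositions 4 and 6). Fitting exact on-policy values can also fail (Proposition 7).

## 2 Background

We describe the task, the class of critics, and the learning scheme. Inequalities and products of tables are entrywise, and $\|\cdot\|$ is the maximum norm.

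### 2.1 Goal-conditioned RL

Consider a finite Markov decision process with state-action pairs $\mathcal X$, goals $\mathcal G\subseteq\mathcal X$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The sparse reward at $x$ for goal $g$ is $-\mathbf 1[x\ne g]$, and the process continues after a goal is reached. The choice $\mathcal G=\mathcal X$ is Case I of Valieva and Banerjee (2024).

Dense rewards add the shaping term $\gamma\phi(x',g)-\phi(x,g)$ (Ng et al., 1999; Wiewiora et al., 2003). We work with costs, writing $D=-Q$ for the critic and $h=-\phi$ for the potential. The on-policy backup is

$$T^\pi D(x,g)=\mathbf 1[x\ne g]-h(x,g)+\gamma\,\mathbb E\big[(D+h)(s',a',g)\big],\tag{1}$$

where $s'$ is the successor of $x$ and $a'\sim\pi(s',g)$. Sparse rewards correspond to $h=0$.

A *greedy* actor chooses one minimizer of $D+h$ at each state and goal. If $h$ ignores the action, this is just a minimizer of $D$. Let $TD$ be the backup under a greedy actor. The operator $T$ is monotone and concave, satisfies $T\le T^\pi$, and has $T(D+t)=TD+\gamma t$ for constants $t$. We denote the fixed points of $T$ and $T^\pi$ by $D^*$ and $D^\pi$.

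### 2.2 Quasimetric Critics

Let $\mathcal Q$ be the set of nonnegative tables on $\mathcal X\times\mathcal G$ satisfying

$$D(x,z)\le D(x,y)+D(y,z)\qquad(x\in\mathcal X,\ y,z\in\mathcal G).\tag{2}$$

We call $(x,z)$ the *long side* of this triangle and the other two entries its *short sides*. Following Liu et al. (2023), we allow $D(g,g)>0$. The set $\mathcal Q$ is a closed convex cone. It is also closed under entrywise maxima and under adding nonnegative constants.

**Definition 1.** A potential is *admissible* if $D^*\ge0$, *consistent* if $T0\ge0$, and *realizable* if $D^*\in\mathcal Q$.

Admissibility is the condition $\phi\ge Q^*$ of Valieva and Banerjee, where $Q^*$ is the unshaped optimal value. Consistency is the stronger condition familiar from heuristic search (Hart et al., 1968). It makes $T^k0$ increase to $D^*$.

Proposition 1 of Valieva and Banerjee states that admissibility implies realizability. We keep realizability as a separate hypothesis because that implication fails in general: taking $\phi=Q^*+Z$ gives $D^*=Z$ for any nonnegative table $Z$.

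### 2.3 Solution Approach: Fitted Actor-Critic

Let $w$ be a replay distribution with full support on the entries $i\in\mathcal X\times\mathcal G$. The *fit* $\Pi_wY$ of a target $Y$ is the minimizer of $\sum_iw_i(D_i-Y_i)^2$ over $\mathcal Q$. It is the unique $D\in\mathcal Q$ with

$$\sum_iw_i(Y_i-D_i)(Z_i-D_i)\le0\qquad\text{for all }Z\in\mathcal Q.\tag{3}$$

Starting from any $D_0\in\mathcal Q$, we study

$$Y_k=T^{\pi_k}D_k,\qquad D_{k+1}=\Pi_{w_k}Y_k.\tag{4}$$

This minimizes the expected critic loss of DDPG (Lillicrap et al., 2016) against a frozen target. The distributions $w_k$ may depend on the history. The scheme has *period* $m$ if $\pi_k$ is greedy for $D_k$ whenever $m$ divides $k$, and $\pi_k=\pi_{k-1}$ otherwise.

Neither of the usual convergence arguments applies here.

- **The backup leaves $\mathcal Q$.** Take sparse rewards on a chain $x\to y\to z$, and $D=H\cdot\mathbf 1[x\neq g]$. Then $TD(x,y)=TD(y,z)=1$ but $TD(x,z)=H$, which violates Eq. 2 for $\gamma>1/2$.
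- **The fit can magnify errors.** Take the metric $|i-j|$ on $\{0,\dots,n\}$ and lower the entries $(i,i+1)$ to zero. As the weight concentrates evenly on them, the fitted entry $(0,n)$ tends to zero. A change of size $1$ thus moves the fit by almost $n$.

## 3 Learning Under the Triangle Inequality

Our positive results rest on one property of the fit: it preserves every band of constant width whose lower edge belongs to $\mathcal Q$.

**Observation 1.** *Let $L\in\mathcal Q$, $Y\ge L$ and $D=\Pi_wY$.*

1. *$D-L\ge w\,(Y-L)\ge0$.*
2. *If $Y\le L+\delta$, then $D\le L+\delta$, with equality only at entries where $Y=L+\delta$.*

**Proof:** The table $\max(D,L)$ lies in $\mathcal Q$ and is strictly closer to $Y$ wherever it differs from $D$. Hence $D\ge L$.

Next, $\min(D,L+t)\in\mathcal Q$ for every $t\ge0$. If both short sides of a triangle take their values from $D$, the inequality follows from that of $D$. Otherwise one short side equals $L+t$ and the other is at least $L$, so their sum is at least the long side of $L+t$.

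Suppose $Y\le L+\delta$. Then $\min(D,L+\delta)$ is strictly closer to $Y$ wherever it differs from $D$, so $D\le L+\delta$. The equality claim is trivial for $\delta=0$. For $\delta>0$, let $K=\{i:D_i=L_i+\delta\}$ and use $Z=\min(D,L+t)$ in Eq. 3, with $t$ slightly below $\delta$. This gives $\sum_{i\in K}w_i(Y_i-D_i)\ge0$. No term is positive, so $Y=D$ on $K$.

For part 1, put $u=D-L\ge0$ and $v=Y-L\ge0$. Eq. 3 with $Z=\max(D,L+t)$ gives

$$\sum_jw_j(v_j-u_j)(t-u_j)_+\le0.$$

The $j$th term is at least $-w_jt^2/4$. Therefore, for $t>u_i$,

$$w_i(v_i-u_i)(t-u_i)\le(1-w_i)t^2/4.$$

Take $t=2u_i$ if $u_i>0$, and let $t\downarrow0$ otherwise. In both cases $w_iv_i\le u_i$. ∎

### 3.1 Optimal Value Function

To apply Observation 1, we need lower edges in $\mathcal Q$ that rise to $D^*$. We construct them separately for sparse and dense rewards.

#### 3.1.1 Case I: Sparse Rewards

Let $h=0$ and $C=\max(H,\|D_0\|)$.

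**Observation 2.** *If $L\in\mathcal Q$ and $L\le TL$, then $TL\in\mathcal Q$.*

**Proof:** Clearly $TL\ge0$, which also settles Eq. 2 for $x=y$. Let $x\ne y$, so that $\mathbf 1[x\ne z]\le\mathbf 1[x\ne y]$. At every state $s'$,

$$\min_aL(s',a,z)\le\min_aL(s',a,y)+L(y,z).$$

Hence $TL(x,z)\le TL(x,y)+\gamma L(y,z)\le TL(x,y)+TL(y,z)$. ∎

**Proposition 1.** *Run Eq. 4 with sparse rewards, any actors, and any replay distributions of full support. Put $\varepsilon_j=\|T^{\pi_j}D_j-TD_j\|$. Then*

$$\|D_k-D^*\|\le\gamma^kC+\sum_{j<k}\gamma^{k-1-j}\varepsilon_j.$$

*In particular, with period one, $\|D_k-D^*\|\le\gamma^kC$.*

**Proof:** Denote the right side by $\delta_k$. The tables $L_k=T^k0$ increase, so they lie in $\mathcal Q$ by Observation 2. We claim that $L_k\le D_k\le L_k+\delta_k$. This holds at $k=0$. If it holds at $k$, then

$$L_{k+1}\le TD_k\le Y_k\le L_{k+1}+\gamma\delta_k+\varepsilon_k=L_{k+1}+\delta_{k+1},$$

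and Observation 1 gives it at $k+1$. Since $L_k\le D^*\le L_k+\gamma^kH$, the optimum lies in the same band. ∎

Convergence also holds when the critic is updated from one sampled transition at a time.

**Proposition 2.** *At step $k$, draw an entry $(x,g)$ from a fixed distribution $w$ of full support, and a successor $s'$ of $x$, independently of the past. Add*

$$\eta_k\Big(\mathbf 1[x\ne g]+\gamma\min_aD_k(s',a,g)-D_k(x,g)\Big)$$

*to that entry, and obtain $D_{k+1}$ by the Euclidean projection $\Pi$ onto $\mathcal Q$. If the deterministic steps $\eta_k\in(0,1]$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, then $D_k\to D^*$ almost surely.*

**Proof:** Observation 1 with $L=0$ keeps all iterates in $[0,C]$.

*The mean iteration.* Consider $\bar D\mapsto\Pi(\bar D+\eta w(T\bar D-\bar D))$, started at any time from a table in $[0,C]$. The map inside $\Pi$ is monotone. Put $\theta=\min w$ and $\mu=\theta(1-\gamma)$.

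Suppose $L\le\bar D\le L+\delta$, where $L\in\mathcal Q$ and $0\le TL-L\le r$. Set $L'=L+\eta\theta(TL-L)$. Then $L'\in\mathcal Q$ by Observation 2 and convexity, and $0\le TL'-L'\le(1-\eta\mu)r$. Before projection, and hence after it, the next iterate lies between $L'$ and

$$L'+(1-\eta\mu)\delta+\eta r.$$

Begin with $(L,\delta,r)=(0,C,1)$. After steps of total length $\tau$, induction gives $r\le\exp(-\mu\tau)$ and $\delta\le B(\tau):=(C+3\tau)\exp(-\mu\tau)$. Since $L\le D^*\le L+Hr$, we obtain $\|\bar D-D^*\|\le B(\tau)$.

*The noise.* Fix $\epsilon>0$ and an integer $J$. Choose times $k_1<k_2<\cdots$ so that the steps between consecutive times have total length in $[\epsilon,2\epsilon]$. For each $n>J$, start the mean iteration from $D_{k_{n-J}}$ and run it until $k_n$. Let $\Delta_k=D_k-\bar D_k$.

The projection is nonexpansive in the Euclidean norm, $T$ is Lipschitz, and the noise is bounded with conditional mean zero. So, for a constant $K$,

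$$\mathbb E\|\Delta_{k+1}\|_2^2\le(1+K\eta_k)^2\,\mathbb E\|\Delta_k\|_2^2+K\eta_k^2.$$

At the end of a window, this expectation is at most a constant times the window's sum of $\eta_k^2$. Each step belongs to at most $J$ windows. The expectations are therefore summable in $n$, and the end-of-window differences tend to zero almost surely.

Finally, one step moves $D_k$ by at most $C\eta_k$. Thus, almost surely,

$$\limsup_k\|D_k-D^*\|\le\sup_{\tau\ge J\epsilon}B(\tau)+2C\epsilon.$$

Let $J\to\infty$ and then $\epsilon\to0$. ∎

#### 3.1.2 Case II: Dense Rewards

With shaping, the tables $T^k0$ need not lie in $\mathcal Q$. We use part 1 of Observation 1 to raise the lower edge instead. For the rest of Section 3, assume that all replay probabilities are at least some $\theta>0$.

**Observation 3.** *Let the potential be consistent, and let $L\in\mathcal Q$ satisfy $L\le TL$. There is a nondecreasing sequence $\alpha_k\in[0,1]$, tending to $1$ geometrically, such that $D_k,Y_k\ge\alpha_kL$ for any actors.*

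**Proof:** Suppose $D_k\ge\alpha L$, which holds initially with $\alpha=0$. We show by induction on $j$ that

$$D_{k+j}\ge\alpha L+(1-\alpha)\theta^j\,T^j0.$$

The right side is a convex combination of $L$, $T^j0$ and $0$. Concavity, $TL\ge L$ and $T0\ge0$ give

$$Y_{k+j}\ge TD_{k+j}\ge\alpha L+(1-\alpha)\theta^j\,T^{j+1}0\ge\alpha L.$$

Part 1 of Observation 1, with lower edge $\alpha L$, completes the induction.

Iterating $L\le TL$ gives $L\le D^*$. Since $T^j0$ increases to $D^*$, some $N\ge1$ has $T^N0\ge D^*/2\ge L/2$. Every $N$ fits therefore multiply $1-\alpha$ by $1-\theta^N/2$. ∎

**Proposition 3.** *Run Eq. 4 with period one and a consistent potential. For every $L\in\mathcal Q$ with $L\le TL$,*

$$\limsup_k\|D_k-D^*\|\le H\,\|TL-L\|.$$

*If the potential is also realizable, then $D_k\to D^*$ geometrically.*

**Proof:** Put $\beta_k=(1-\alpha_k)\|L\|$ and $e_k=\|(D_k-L)_+\|$. Observation 3, and Observation 1 with lower edge $\alpha_kL$, give

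$$D_k\ge L-\beta_k,\qquad e_{k+1}\le\|(Y_k-L)_+\|+\beta_k.\tag{5}$$

Let $r=\|TL-L\|$. Since $Y_k=TD_k\le L+r+\gamma e_k$, we have $e_{k+1}\le\gamma e_k+r+\beta_k$. Thus $D_k$ approaches the band $[L,L+Hr]$, which contains $D^*$. For the last claim, take $L=D^*$. ∎

#### 3.1.3 Initialization

A pessimistic start removes the need for consistency. If $D^*\in\mathcal Q$, $D_0\ge D^*$ and the period is one, then Observation 1 with $L=D^*$ gives

$$D^*\le D_k\le D^*+\gamma^k\|D_0-D^*\|.$$

Valieva and Banerjee clip their critic using the bound $D^*\le H-h$. For $h\ge0$, the same bound shows that the constant $D_0=H$ is such a start.

### 3.2 On-Policy Value Functions

First suppose that the actor $\pi$ never changes. The proofs in Section 3.1.2 apply with $T^\pi$ in place of $T$. So, with a consistent potential, the critic converges to $D^\pi$ whenever $D^\pi\in\mathcal Q$. When $D^*\in\mathcal Q$, this covers the progressive policies of Valieva and Banerjee, whose condition says that $c\le D^\pi-D^*\le2c$ for a constant $c>0$.

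Now let the actor change, with no assumption on its values. Write $\Gamma_m=\gamma+\gamma^2+\dots+\gamma^m$.

**Proposition 4.** *Run Eq. 4 with period $m$ and a consistent, realizable potential. If $\Gamma_m\le1$, then $D_k\to D^*$. The convergence is geometric if $\Gamma_m<1$.*

Proposition 6 gives the converse. The critical discount is $(\sqrt5-1)/2$ for $m=2$, and it decreases to $1/2$ as $m$ grows.

**Proof:** Let $E_k=D_k-D^*$, and use Eq. 5 with $L=D^*$. Consider a round of $m$ fits starting at time $n$, with greedy actor $\pi$. Suppressing the goal, define

$$\operatorname{gap}(s)=(D^*+h)(s,\pi(s))-\min_a(D^*+h)(s,a)\ge0.$$

Throughout the round,

$$(Y_k-D^*)(x)=\gamma\,\mathbb E\big[\operatorname{gap}(s')+E_k(s',\pi(s'))\big].\tag{6}$$

Since $\pi$ is greedy for $D_n$, every optimal action $a^*$ at $s$ satisfies

$$\operatorname{gap}(s)+E_n(s,\pi(s))\le E_n(s,a^*).\tag{7}$$

Hence the first target has error at most $\gamma e_n$, and every gap is at most $e_n+\beta_n$. Using Eqs. 5 and 6 and $\Gamma_{j+1}=\gamma(1+\Gamma_j)$, induction gives

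$$e_{n+j}\le\Gamma_je_n+2j\beta_n\qquad(1\le j\le m).$$

This proves the claim for $\Gamma_m<1$.

Now let $\Gamma_m=1$, so $m\ge2$. Since $\sum\beta_n<\infty$, the sequence $e_n$ converges along multiples of $m$ to some $\delta$. It suffices to rule out $\delta>0$.

The critics are bounded, there are finitely many deterministic actors, and $\Pi_wY$ is continuous in $(w,Y)$ for $w\ge\theta$. So a subsequence of pairs of consecutive rounds converges to an exact two-round run. Its errors satisfy $E_0,\dots,E_{2m}\ge0$ and $\|E_0\|=\|E_m\|=\|E_{2m}\|=\delta$.

In this run, Observation 1 applies with $L=D^*$. The $j$th target and the $j$th fit of each round have errors in $[0,\Gamma_j\delta]$, and the fit attains an endpoint only where its target does. Call an entry *full* at fit $j$ if its error is $\Gamma_j\delta$. For a round starting at $n$, Eqs. 6 and 7 give the following at every possible successor $s$ of an entry.

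- **(a)** If the entry has zero error at fit $j$, the actor's choice at $s$ has zero gap and has $E_{n+j-1}=0$.
- **(b)** If the entry is full at fit $j$, every optimal action at $s$ has $E_n=\delta$. If also $j\ge2$, the actor's choice at $s$ has gap $\delta$, has $E_n=0$, and is full at fit $j-1$.

Some entry is full at the last fit of round two. Fix its goal. By (b), there is a pair $x$ that has $E_m(x)=0$ and is full at fit $m-1$ of round two. Let $x'$ be the first actor's choice at a successor of $x$.

By (a) in round one, $x'$ is optimal and $E_{m-1}(x')=0$. By (b) in round two, $E_m(x')=\delta$, so $x'$ is full at the last fit of round one. Applying (b) to $x'$ shows that the first actor has gap $\delta$ at the successors of $x'$. Applying (a) to $E_{m-1}(x')=0$ shows that this gap is zero, a contradiction. ∎

## 4 Related Work

Liu et al. (2023) prove that the sparse optimal value satisfies Eq. 2 and train MRNs with DDPG. Valieva and Banerjee (2024) add shaping and progressive policies. Neither work analyzes convergence. Wang et al. (2023) obtain recovery guarantees under deterministic dynamics by replacing temporal-difference learning with a constrained maximization. Other recent work uses the triangle inequality to build targets (Chowdhury et al., 2026).

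The closest convergence result we know is that of Myers et al. (2025). They prove convergence to the optimal successor distance in stochastic tasks. Their iteration starts from an upper bound and restores the triangle inequality by shortest-path relaxation, a monotone operation that only lowers entries. We treat the least-squares fit, which can also raise entries. We allow arbitrary starts, obtain rates, and determine when shaping and stale actors break convergence.

Classical guarantees for fitted value iteration assume a nonexpansive fit (Gordon, 1995) or a class nearly closed under backups (Munos & Szepesvári, 2008). Section 2.3 shows that $\mathcal Q$ has neither property. In general, representing the optimum does not prevent divergence (Tsitsiklis & Van Roy, 1996).

Without the fit, Eq. 4 is modified policy iteration (Puterman & Shin, 1978), which converges for every period, discount and start (Canbolat & Rothblum, 2013). Shaping then amounts to a change of initialization (Wiewiora, 2003). The failures in Section 5 are therefore caused by enforcing the triangle inequality. Related failures are known for asynchronous updates (Williams & Baird, 1993) and linear approximation (Bertsekas, 2011).

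Our proofs borrow three general techniques: truncation from order-restricted regression (Robertson et al., 1988), scaling arguments for monotone concave operators (Krasnosel'skii, 1964), and comparison with a mean iteration (Kushner & Yin, 2003).

## 5 Counterexamples

We now show that the conditions of Section 3 cannot be dropped. Two of the examples use the following test for a least-squares fit.

**Observation 4.** *Let $D\in\mathcal Q$, and take a family of triangles for which Eq. 2 is an equality. Suppose $D<Y$ on their long sides, $D>Y$ on their short sides, and $D=Y$ elsewhere. Then $D=\Pi_wY$ for a distribution $w$ of full support that depends only on the family and on $Y-D$.*

**Proof:** If entry $i$ occurs $n_i>0$ times in the family, give it weight $n_i/|Y_i-D_i|$. Give the other entries weight $1$. Before normalization, the left side of Eq. 3 is the sum over the family of $Z(x,z)-Z(x,y)-Z(y,z)\le0$. ∎

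### 5.1 Admissible Potentials

**Proposition 5.** *For every $\epsilon\in(0,1]$, there are a task, a fixed replay distribution, and an admissible, realizable, action-independent potential with $T0\ge-\epsilon$, such that the period-one scheme started at $D_0=0$ never finds an optimal actor. From the start state its actor never reaches a goal, although an optimal actor does so with probability $0.4$.*

**Proof:** Let $\gamma=0.9$ and $\mathcal G=\{y,z\}$. Five states have a single action: a cycle $y\leftrightarrow z$, a cycle $t_1\leftrightarrow t_2$, and an absorbing state $t_0$. At the start state $s$, action $a$ leads to $y,z,t_0$ with probabilities $0.2,0.2,0.6$. Action $b$ leads uniformly to $t_1$ or $t_2$.

Put $p=90/19$, $n=81/19-\epsilon$ and $\kappa=\gamma(1+\epsilon)$. Then $p=\kappa+\gamma n$ and $n=-\epsilon+\gamma p$. Define $h$ by the following table, where each pair lists the values for goals $(y,z)$. The last two columns follow from Eq. 1.

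| State | $h$ | $T0$ | $D^*$ |
|---|---|---|---|
| $y$ | $(0,\ 1+\epsilon)$ | $(\kappa,-\epsilon)$ | $(p,n)$ |
| $z$ | $(1+\epsilon,\ 0)$ | $(-\epsilon,\kappa)$ | $(n,p)$ |
| $t_1$ | $(10-p,\ 10-n)$ | $(\kappa,-\epsilon)$ | $(p,n)$ |
| $t_2$ | $(10-n,\ 10-p)$ | $(-\epsilon,\kappa)$ | $(n,p)$ |
| $t_0$ | $(10,10)$ | $(0,0)$ | $(0,0)$ |

Set $h(s,g)=1+\gamma(10-(p+n)/2)$. For both goals, $T0(s,b,g)=0$ and $T0(s,a,g)=\gamma(0.7-0.3\epsilon)>0$. The rows of $D^*$ at $s$ are nonnegative and independent of the goal. Since $0<p-n\le n$, we have $D^*\in\mathcal Q$.

Let $D^\circ\in\mathcal Q$ equal $T0$ on row $(s,a)$ and vanish elsewhere. For any $Z\in\mathcal Q$, Eq. 2 bounds each of the four entries with target $\kappa$ by a sum of two entries with target $-\epsilon$. Each of the latter is used at most three times. Give the latter entries relative weight $3\kappa/\epsilon$, and all others weight $1$. Then Eq. 3 shows that $\Pi_wT0=D^\circ$.

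The state $s$ is never re-entered, so $TD^\circ=T0$. Hence $D_k=D^\circ$ for all $k\ge1$, and the actor chooses $b$ from then on. ∎

### 5.2 Delayed Actors

**Proposition 6.** *If $\Gamma_m>1$, there are a task, a consistent and realizable potential, an initial critic, and periodic replay distributions for which the period-$m$ scheme keeps one suboptimal actor forever. If $m\ge2$ and $\gamma\ge0.98$, this also happens with sparse rewards.*

**Proof:** *The task.* There are two goal states. At each, the agent can stay or move to the other. The goals $y,z$ are the two stay pairs. There are also an absorbing trap and states $s_1,s_2$, with two actions:

- Action $a$ remains at $s_i$ with probability $q<1$, and otherwise enters a uniformly chosen goal state.
- Action $b$ moves to $s_{3-i}$ with probability $q$, and otherwise enters the trap.

Let $U^*$ be the sparse optimal cost. Action $a$ is optimal, and $b$ costs $\kappa=\gamma(1-q)(H-\frac12)$ more.

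We treat $h=0$ and $h=U^*$ together. The second choice gives $T0=D^*=0$, so it is consistent and realizable. Let $\ell^*=D^*(y,z)$, which is $1+\gamma$ in the first case and $0$ in the second.

*The critics.* Take $A\ge U^*(s_1,a,y)$, $\sigma\ge1$ and $\ell>\ell^*/\kappa$. Let $D+h$ have the following rows at $s_1$, and the same rows with columns exchanged at $s_2$.

| Pair | Goal $y$ | Goal $z$ |
|---|---|---|
| $(s_1,a)$ | $A$ | $A+\kappa\ell$ |
| $(s_1,b)$ | $A+\kappa(\sigma+\ell)$ | $A+\kappa\sigma$ |

Set $D(y,z)=D(z,y)=\kappa\ell$, and $D=D^*$ elsewhere. Then $D\ge D^*$, and the two entries of each row of $D$ differ by at most $\kappa\ell$. So $D\in\mathcal Q$.

Let $\pi$ choose $a$ for $y$ and $b$ for $z$ at $s_1$, do the reverse at $s_2$, and act optimally elsewhere. This actor is suboptimal. It is the unique greedy actor whenever $\sigma<\ell$.

*One fit.* The actor never uses the entries $(y,z)$ and $(z,y)$, so $T^\pi D=D^*$ outside $s_1,s_2$. With $A^+=1+\gamma qA+\gamma(1-q)/2$, the rows of $T^\pi D+h$ at $s_1$ are

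$$a:\ (A^+,\ A^++\gamma q\kappa\sigma),\qquad b:\ (A^++\kappa+\gamma q\kappa\sigma,\ A^++\kappa).$$

Suppose that $\sigma'\ge1$, $\ell'>\ell^*/\kappa$ and

$$\sigma'-1+\ell'<\gamma q\sigma.\tag{8}$$

Choose $u>0$ smaller than the slack in Eq. 8, and consider the critic with parameters $(A^++\kappa u,\sigma',\ell')$. In each of the four rows at $s_1,s_2$, it raises the smaller target and lowers the larger, leaving a difference of exactly $\kappa\ell'$. It also raises the entries $(y,z)$ and $(z,y)$ to $\kappa\ell'$. By Observation 4, it is the fit under weights that do not depend on $A$.

*A cycle.* It remains to choose $(\sigma_j,\ell_j)$, indexed modulo $m$, such that $\sigma_0<\ell_0$ and consecutive pairs satisfy these conditions.

For $h=U^*$, choose $\lambda\in(0,\gamma)$ with $\lambda+\dots+\lambda^m>1$, and $q\in(\lambda/\gamma,1)$. Take

$$\sigma_j=1+\lambda+\dots+\lambda^j\quad(0\le j<m),\qquad\ell_0=\lambda\sigma_{m-1},\qquad\ell_j=\frac{\gamma q-\lambda}2\quad(1\le j<m).$$

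Then $\ell_0>1=\sigma_0$, and Eq. 8 follows from $\lambda<\gamma q$ and $\sigma_j\ge1$.

For $h=0$ and $\gamma\ge0.98$, take $q=0.8$, so that $\gamma q\ge0.784$ and $\ell^*/\kappa<0.21$. Use $(\sigma_0,\ell_0)=(1,1.1)$ and $(\sigma_j,\ell_j)=(1.5,0.25)$ for $1\le j<m$. Eq. 8 holds because $0.75<0.784$ and $1.1<1.5\times0.784$. ∎

### 5.3 Exact On-Policy Values

The last example uses a fixed replay distribution and no bootstrapping.

**Proposition 7.** *There are a sparse-reward task, a replay distribution $w$, and an actor $\pi$ that is the unique greedy actor for $\Pi_wD^\pi$. From the start state, $\pi$ never reaches one of the goals, which an optimal actor reaches almost surely.*

**Proof:** Let $\gamma=0.9$. At each of three goal states, the agent can stay or move to either of the others. The goals $y_1,y_2,z$ are the stay pairs. There are two further states, the start $s_1$ and $s_2$. At $s_i$, action $b$ moves to $s_{3-i}$. Action $a$ does the same with probability $1/2$, and otherwise enters a uniformly chosen goal state.

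Let $\pi$ act optimally at the goal states. For $y_i$, it chooses $b$ at $s_i$ and $a$ at $s_{3-i}$. For $z$, it chooses $b$ at both states, so it never arrives.

For goal $y_i$, the costs $A$ at $s_{3-i}$ and $B$ at $s_i$ solve $A=1.3+0.45B$ and $B=1+0.9A$. Thus $A=50/17$ and $B=62/17$. The table lists $D^\pi$ and a critic $D$, for goals $(y_1,y_2,z)$.

| Pair | $D^\pi$ | $D$ |
|---|---|---|
| $(s_1,a)$ | $(223/85,\ 50/17,\ 5.8)$ | $(3.75,\ 3.75,\ 5.75)$ |
| $(s_1,b)$ | $(62/17,\ 364/85,\ 10)$ | $(3.7,\ 364/85,\ 5.7)$ |

At $s_2$, exchange $y_1$ and $y_2$. Raise $D(y_1,z)$ and $D(y_2,z)$ from their on-policy value $1.9$ to $2$, and let $D=D^\pi$ elsewhere.

In every row, the $z$ entry exceeds each $y_i$ entry by at most $2$, and all other differences are at most $1.9$. So $D\in\mathcal Q$. The triangles $((s_i,a),y_j,z)$ and $((s_i,b),y_i,z)$, for $i,j\in\{1,2\}$, meet the conditions of Observation 4. Hence $D=\Pi_wD^\pi$ for some $w$. Comparing the two rows shows that $\pi$ is strictly greedy at $s_1$ and $s_2$, and its optimal choices at the goal states remain strictly greedy. ∎

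On the same task and with the same replay distribution, one-step greedy targets converge to the optimum by Proposition 1.

## 6 Conclusion

A quasimetric critic can learn the optimal value function even when it cannot represent its intermediate targets. With a consistent potential and a representable optimum, convergence is guaranteed exactly when $\gamma+\dots+\gamma^m\le1$. At the discounts used in practice, this means updating the actor after every fit. Admissibility cannot replace consistency in this guarantee, although a pessimistic start can when the actor is updated after every fit.

These results concern finite tasks, goals that are state-action pairs, and exact projections onto the whole class $\mathcal Q$. The period counts complete fits, not gradient steps, and the counterexamples use specially chosen replay distributions. We have not treated finite-width networks, many-to-one goal maps, or the transition bias of hindsight relabeling. Whether the same threshold holds for a single fixed replay distribution remains open.
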